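# A Short Proof of Strong Duality for Distributionally Robust Optimization via Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) judges a decision by its largest expected loss over a set of plausible distributions. Wang, Shen, Zavlanos and Johansson proved strong duality when this set is defined by an unbalanced optimal transport distance. We give a short proof of their theorem. One inequality shows that, along an explicit continuous path of distributions, every distribution whose expected loss is at most the dual value is feasible. The intermediate value theorem then closes the duality gap. The proof uses no differentiation, convex duality theorem, measurable selection theorem or optimal dual variable. With one additional limit, it also dispenses with all convexity assumptions and yields the duality formula for the Lagrangian penalty problem.

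## 1 Introduction

Suppose that a decision $\theta$ must be chosen to make an expected loss small, and that only an estimate $\hat{\mathbb P}$ of the data distribution is available. DRO guards against errors in this estimate by maximizing the expected loss over an ambiguity set around $\hat{\mathbb P}$. The maximization is infinite-dimensional, and duality reduces it to a scalar problem. Such reductions are well known for ambiguity sets defined by the Kullback–Leibler (KL) divergence [1, 2] and by optimal transport [3, 4].

To deal with outliers, the authors of [5] combine the two constructions: the estimate is first reweighted at a KL cost and then transported. Their main theorem is a strong duality formula, which they prove by differentiating the dual objective at a positive minimizer. Under other hypotheses, the same formula is obtained in [6] by Lagrangian duality and in [7] by lifting the problem to a space of samples and weights. The framework of [7] is extended to noncompact spaces in [8] by perturbation duality. For optimal transport alone, [9] gives a short proof based on the Legendre transform and an interchangeability principle, and that proof can be adapted to the present setting.

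Our contribution is a simpler proof of Theorem 1 of [5]. We never look for an optimal multiplier. Instead, we follow a path of distributions until the expected loss first reaches the dual value, and the definition of that value makes the resulting distribution feasible. If the dual value is never reached, the whole path is feasible and approaches it. Apart from elementary continuity, the only tools are Jensen's inequality and the intermediate value theorem.

Several ingredients come from earlier work. Our path consists of the reweighted and transported distributions that [5, 6] use at the optimal multiplier. Placing the multiplier on the loss instead of the cost leads to the function $\Phi$ below, which appears in [10] in the dual of the converse problem: finding the cheapest perturbation that attains a given loss. For KL ambiguity sets, locating the worst case along an exponential family is classical [2]. Finally, our weak duality bound is the easy half of the Donsker–Varadhan formula [11], which we prove directly. What we add is the stopping argument that replaces the duality step.

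Section 2 states the problem and rewrites its dual. Section 3 presents the results and compares the proof with earlier ones, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Problem definition and preliminaries

We work under the standing assumptions of [5]. The set $\Xi\subset\mathbb R^d$ is compact, and $\mathcal M(\Xi)$ is the set of Borel probability measures on it. The reference distribution $\hat{\mathbb P}\in\mathcal M(\Xi)$ is arbitrary. The cost $c:\Xi\times\Xi\to[0,\infty)$ is lower semicontinuous and need not vanish on the diagonal. Since the decision is fixed throughout, we write $L(\xi)$ for the loss $L(\theta,\xi)$, which is continuous in $\xi$.

For $\beta>0$, the unbalanced Wasserstein distance is

$$
\mathrm{UW}(\mathbb P\|\hat{\mathbb P})=\inf_{\bar{\mathbb P}\in\mathcal M(\Xi),\ \gamma\in\Gamma(\mathbb P,\bar{\mathbb P})}\Big\{\mathbb E_\gamma[c]+\beta D_{KL}(\bar{\mathbb P}\|\hat{\mathbb P})\Big\}\ \ge 0, \tag{1}
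$$

where $\Gamma(\mathbb P,\bar{\mathbb P})$ is the set of couplings of $\mathbb P$ and $\bar{\mathbb P}$. Let $\rho\ge0$ and $f_\lambda(\zeta)=\sup_{\xi\in\Xi}\{L(\xi)-\lambda c(\xi,\zeta)\}$. The primal and dual values are

$$
P=\sup_{\mathbb P:\ \mathrm{UW}(\mathbb P\|\hat{\mathbb P})\le\rho}\mathbb E_{\mathbb P}[L],
\qquad
D=\inf_{\lambda\ge0}\Big\{\lambda\rho+\lambda\beta\log\mathbb E_{\hat{\mathbb P}}\big[e^{f_\lambda/(\lambda\beta)}\big]\Big\}. \tag{2}
$$

We call $\mathbb P$ feasible if $\mathrm{UW}(\mathbb P\|\hat{\mathbb P})\le\rho$, and we set $\sup\emptyset=-\infty$. As usual, the dual objective at $\lambda=0$ means its limit as $\lambda\downarrow0$, which is $\max L$. Hence the infimum may be taken over $\lambda>0$.

We use the variable $t=1/\lambda$ and also allow $t=0$. For $t\ge0$, define

$$
g_t(\zeta)=\max_{\xi\in\Xi}\{tL(\xi)-c(\xi,\zeta)\},\qquad
\Phi(t)=\beta\log\mathbb E_{\hat{\mathbb P}}\big[e^{g_t/\beta}\big],\qquad
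w_t=e^{(g_t-\Phi(t))/\beta}. \tag{3}
$$

By compactness, $g_t$ is finite and upper semicontinuous, hence Borel. With $M=\max|L|$, we have $g_t\le tM$ and $|g_t-g_s|\le M|t-s|$. It follows that $\Phi$ is finite and continuous on $[0,\infty)$. The function $w_t$ is a probability density with respect to $\hat{\mathbb P}$. It is continuous in $t$ and uniformly bounded when $t$ stays bounded.

Since $g_t=tf_{1/t}$ for $t>0$, the dual value is

$$
D=\inf_{t>0}\frac{\rho+\Phi(t)}{t}<\infty. \tag{4}
$$

Consequently, whenever $D>-\infty$,

$$
\Phi(t)\ge tD-\rho\qquad\text{for all }t\ge0, \tag{5}
$$

where the case $t=0$ follows by continuity.

## 3 Strong duality for unbalanced DRO

### 3.1 The DRO problem

We begin with weak duality.

**Lemma 1.** *For every $\mathbb P\in\mathcal M(\Xi)$ and $t\ge0$,*

$$
\mathrm{UW}(\mathbb P\|\hat{\mathbb P})\ \ge\ t\,\mathbb E_{\mathbb P}[L]-\Phi(t). \tag{6}
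$$

*In particular, $P\le D$.*

This is one application of Jensen's inequality; see Appendix 5.1. The reverse inequality is quickest to prove when the maximizer in (3) is unique, which the following assumption ensures.

**Assumption 1.** *The set $\Xi$ is convex, $L$ is concave, $c$ is continuous, and $c(\cdot,\zeta)$ is strictly convex for every $\zeta\in\Xi$.*

**Theorem 1.** *Under Assumption 1, $P=D$ for every $\rho\ge0$. If the dual problem has a minimizer $\lambda^*>0$, then the primal supremum is also attained.*

The proof is in Appendix 5.2. Theorem 1 of [5] asserts $P=D$ when $L$ is concave and differentiable, $c$ is differentiable and 1-strongly convex in its first argument, regular conditional distributions exist, $f_\lambda$ is finite almost everywhere, and there is a dual minimizer $\lambda^*>0$. Convexity of functions on $\Xi$ presupposes that $\Xi$ is convex, so these hypotheses imply Assumption 1.

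One could also read the hypotheses of [5] as concerning functions on $\mathbb R^d$ restricted to an arbitrary compact set. The next result covers this reading as well, because it needs none of those hypotheses.

**Theorem 2.** *Under the standing assumptions of Section 2 alone, $P=D$ for every $\rho\ge0$.*

The proof, in Appendix 5.3, applies the same stopping argument to a randomized approximate maximizer and takes a limit. Its one additional tool is the weak sequential compactness of probability measures on a compact metric space.

**Comparison with the original proof [5].** That proof obtains weak duality by disintegrating the coupling and applying the max–min inequality and the Donsker–Varadhan formula. It then differentiates $f_\lambda$ by an envelope theorem and differentiates the dual objective under the expectation. The first-order condition at $\lambda^*>0$ is used to evaluate both the cost and the loss of a candidate distribution. In our proof, the single line (9) replaces the differentiation and both evaluations. It holds at every $t$, so it does not matter whether or where the dual infimum is attained.

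**Comparison with convex duality proofs [6, 9].** The shortest earlier route known to us is the derivation of [6], with its duality step carried out as in [9]. It has four parts:

1. Prove that $\mathrm{UW}$ is convex, so that $P$ is concave in $\rho$.
2. Recover $P$ from its Legendre transform.
3. Interchange a supremum and an expectation by measurable selection.
4. Apply the Donsker–Varadhan formula.

The second part needs a further closedness argument at the smallest feasible radius, which the theorem of [5] does not exclude. Our proof of Theorem 1 keeps only the elementary content of the fourth part. It replaces the rest by the continuity of one real function, and it treats all radii at once. On the other hand, [6, 9] allow noncompact spaces and discontinuous losses, which we do not consider.

### 3.2 The Lagrangian penalty problem

The second duality result of [5], Theorem 2 there, follows by holding $t$ fixed in the same construction.

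**Theorem 3.** *Under the standing assumptions of Section 2, for every $\lambda>0$,*

$$
\max_{\mathbb P\in\mathcal M(\Xi)}\Big\{\mathbb E_{\mathbb P}[L]-\lambda\,\mathrm{UW}(\mathbb P\|\hat{\mathbb P})\Big\}
=\lambda\beta\log\mathbb E_{\hat{\mathbb P}}\big[e^{f_\lambda/(\lambda\beta)}\big]. \tag{7}
$$

See Appendix 5.4 for the proof.

## 4 Conclusion

We proved strong duality for unbalanced DRO by following an explicit path of distributions until its expected loss reaches the dual value. Feasibility comes directly from the definition of that value. The argument recovers the main theorem of [5] and shows that its smoothness, convexity and dual attainment hypotheses can all be dropped.

## 5 Appendix

### 5.1 Proof of Lemma 1

If $\mathrm{UW}(\mathbb P\|\hat{\mathbb P})=\infty$, then (6) is trivial. Otherwise, take any pair $(\bar{\mathbb P},\gamma)$ of finite cost in (1), and let $w=d\bar{\mathbb P}/d\hat{\mathbb P}$. Jensen's inequality and the bound $tL(\xi)-c(\xi,\zeta)\le g_t(\zeta)$ give

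$$
\begin{aligned}
t\,\mathbb E_{\mathbb P}[L]-\mathbb E_\gamma[c]-\beta D_{KL}(\bar{\mathbb P}\|\hat{\mathbb P})
&=\beta\,\mathbb E_{(\xi,\zeta)\sim\gamma}\Big[\log\frac{e^{(tL(\xi)-c(\xi,\zeta))/\beta}}{w(\zeta)}\Big]\\
&\le\beta\log\mathbb E_{\bar{\mathbb P}}\Big[\frac{e^{g_t/\beta}}{w}\Big]
=\beta\log\int_{\{w>0\}}e^{g_t/\beta}\,d\hat{\mathbb P}\ \le\ \Phi(t).
\end{aligned}
$$

Optimizing over the pair proves (6). For feasible $\mathbb P$ and $t>0$, it follows that $\mathbb E_{\mathbb P}[L]\le(\rho+\Phi(t))/t$. Hence $P\le D$ by (4). ∎

### 5.2 Proof of Theorem 1

By Lemma 1, it remains to show $P\ge D$, and we may assume $D>-\infty$.

For every $t\ge0$, the function $tL-c(\cdot,\zeta)$ is strictly concave, so it has a unique maximizer $\xi_t(\zeta)$. This maximizer is continuous in $(t,\zeta)$. Indeed, if $(t_n,\zeta_n)\to(t,\zeta)$, then every limit point of $\xi_{t_n}(\zeta_n)$ in the compact set $\Xi$ maximizes $tL-c(\cdot,\zeta)$, and so equals $\xi_t(\zeta)$.

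Draw $\zeta\sim w_t\hat{\mathbb P}$ and let $\mathbb P_t$ be the law of $\xi_t(\zeta)$. Its expected loss

$$
a(t)=\mathbb E_{\mathbb P_t}[L]=\mathbb E_{\zeta\sim\hat{\mathbb P}}\big[w_t(\zeta)L(\xi_t(\zeta))\big]
$$

is continuous on $[0,\infty)$ by bounded convergence. By (3),

$$
c(\xi_t(\zeta),\zeta)+\beta\log w_t(\zeta)=tL(\xi_t(\zeta))-\Phi(t). \tag{8}
$$

Average (8) over $\zeta\sim w_t\hat{\mathbb P}$. The left side becomes the cost in (1) of $\bar{\mathbb P}=w_t\hat{\mathbb P}$ and the coupling $(\xi_t(\zeta),\zeta)$. Together with (5), this gives

$$
\boxed{\,0\ \le\ \mathrm{UW}(\mathbb P_t\|\hat{\mathbb P})\ \le\ t\,a(t)-\Phi(t)\ \le\ \rho+t\,\big(a(t)-D\big)\qquad\text{for all }t\ge0.\,} \tag{9}
$$

If $a(t)<D$ for all $t$, then (9) shows that every $\mathbb P_t$ is feasible and that $a(t)\ge D-\rho/t$ for $t>0$. Letting $t\to\infty$ yields $P\ge D$.

Otherwise, let $\tau$ be the smallest $t\ge0$ with $a(t)\ge D$. By continuity, either $\tau=0$ or $a(\tau)=D$. In both cases $\tau(a(\tau)-D)=0$, so $\mathbb P_\tau$ is feasible by (9), and $P\ge a(\tau)\ge D$. This proves $P=D$.

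For the attainment claim, put $s=1/\lambda^*$, so that $\Phi(s)=sD-\rho$, and take any $t>s$. By (6) at $s$ and (9) at $t$,

$$
\rho+s\,(a(t)-D)\le \mathrm{UW}(\mathbb P_t\|\hat{\mathbb P})\le\rho+t\,(a(t)-D).
$$

Thus $a(t)\ge D$. The second case above therefore occurs, and $\mathbb P_\tau$ is optimal. ∎

### 5.3 Proof of Theorem 2

We replace the maximizer by a distribution on near-maximizers that varies continuously with $t$. Smoothing a maximum against a reference measure is a familiar device; see, e.g., [12].

**The path.** Let $c_n\ge0$ be continuous functions increasing pointwise to $c$. If $c$ is continuous, as in Theorem 1 of [5], take $c_n=c$. In general, lower semicontinuity allows the choice $c_n(z)=\inf_{z'\in\Xi\times\Xi}\{c(z')+n\|z-z'\|\}$. Let $\nu=\sum_{i\ge1}2^{-i}\delta_{x_i}$, where $(x_i)$ is a dense sequence in $\Xi$. Define

$$
k_{n,t}(\xi,\zeta)=\Big(tL(\xi)-c_n(\xi,\zeta)-g_t(\zeta)+\tfrac1n\Big)_+,
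\qquad
\gamma_{n,t}(d\xi,d\zeta)=\frac{k_{n,t}(\xi,\zeta)\,\nu(d\xi)}{\int k_{n,t}(\cdot,\zeta)\,d\nu}\;w_t(\zeta)\,\hat{\mathbb P}(d\zeta).
$$

The denominator is positive, because $k_{n,t}(\cdot,\zeta)$ is continuous and is at least $1/n$ at a maximizer in (3). So $\gamma_{n,t}$ is a probability measure with second marginal $w_t\hat{\mathbb P}$. Since $k_{n,t}$ is $2M$-Lipschitz in $t$, the mean of $L(\xi)$ given $\zeta$ is continuous in $t$. Bounded convergence then shows that

$$
a_n(t)=\mathbb E_{\gamma_{n,t}}[L(\xi)]
\qquad\text{and}\qquad
H(t)=D_{KL}(w_t\hat{\mathbb P}\|\hat{\mathbb P})=\mathbb E_{\hat{\mathbb P}}[w_t\log w_t]
$$

are continuous. Wherever $k_{n,t}>0$, we have $c_n+\beta\log w_t\le tL-\Phi(t)+1/n$. Integrating against $\gamma_{n,t}$ gives

$$
0\le\mathbb E_{\gamma_{n,t}}[c_n]+\beta H(t)\le t\,a_n(t)-\Phi(t)+\tfrac1n. \tag{10}
$$

**Stopping.** As before, we must show $P\ge D$ and may assume $D>-\infty$. Fix $m<D$ and put $T=(\rho+1)/(D-m)$. By (10) and (5), $0\le\rho+1+T(a_n(T)-D)$, that is, $a_n(T)\ge m$. Let $t_n$ be the smallest $t\in[0,T]$ with $a_n(t)\ge m$. By continuity,

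$$
a_n(t_n)\ge m,\qquad t_n\big(a_n(t_n)-m\big)=0. \tag{11}
$$

**The limit.** Every sequence of Borel probability measures on a compact metric space has a subsequence converging weakly to a probability measure [13, Theorem 5.1]. So, along a subsequence, $t_n\to\tau$ and $\gamma_{n,t_n}\to\gamma$ weakly. By bounded convergence, the second marginal of $\gamma$ is $w_\tau\hat{\mathbb P}$. Its first marginal $\mathbb P$ satisfies $\mathbb E_{\mathbb P}[L]=\lim a_n(t_n)$.

In (10) with $t=t_n$, replace $c_n$ by the smaller function $c_j$, for fixed $j\le n$. Let $n\to\infty$ along the subsequence, and then let $j\to\infty$ using monotone convergence. We obtain

$$
\mathrm{UW}(\mathbb P\|\hat{\mathbb P})\le\mathbb E_\gamma[c]+\beta H(\tau)\le\tau\,\mathbb E_{\mathbb P}[L]-\Phi(\tau). \tag{12}
$$

By (11), $\mathbb E_{\mathbb P}[L]\ge m$ and $\tau\,\mathbb E_{\mathbb P}[L]=\tau m\le\tau D$. The right side of (12) is therefore at most $\rho$ by (5). Thus $\mathbb P$ is feasible and $P\ge m$. Letting $m\uparrow D$ gives $P\ge D$. ∎

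### 5.4 Proof of Theorem 3

The right side of (7) equals $\lambda\Phi(1/\lambda)$. By (6) with $t=1/\lambda$, no distribution gives a larger value on the left. The derivation of (12) used only (10) and the boundedness of $(t_n)$, so it also applies to the constant sequence $t_n=1/\lambda$. It produces a distribution $\mathbb P$ with $\mathbb E_{\mathbb P}[L]-\lambda\,\mathrm{UW}(\mathbb P\|\hat{\mathbb P})\ge\lambda\Phi(1/\lambda)$, which attains the maximum. ∎
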